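# Weak sharpness and dual gap error bounds for monotone nonsmooth variational inequalities on bounded sets in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For continuous pseudomonotone⁺ variational inequalities on compact sets, weak sharpness is equivalent to a linear error bound for the dual gap function. We ask for which solution sets this equivalence survives on a bounded feasible set in a Hilbert space. We consider nonsmooth variational inequalities whose bifunction is monotone, upper semicontinuous, pseudomonotone⁺ on the solution set, and sublinear and uniformly Lipschitz in the direction. If the solution set has nonempty interior relative to its closed affine hull, then the error bound implies weak sharpness. The constant is preserved when the solution set is finite-dimensional. Conversely, every nonempty, separable, bounded, closed and convex set without relative interior points is the solution set of such a problem for which the error bound holds, weak sharpness fails, and the exact proximal point method terminates from no feasible non-solution. When this set is compact, the example is a classical variational inequality with a continuous monotone⁺ mapping.

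*Keywords:* Nonsmooth variational inequalities, Weak sharp solutions, Dual gap function, Error bounds, Paramonotone operators, Proximal point method.

*2020 MSC:* 49J40, 47H05, 65K15, 90C33

## 1. Introduction

Weak sharp minima were introduced by Burke and Ferris [8], and Patriksson [18] carried the notion over to variational inequalities. One of its main uses is to guarantee that an algorithm reaches an exact solution in finitely many steps. The basic criterion is due to Marcotte and Zhu [16]: for a continuous pseudomonotone⁺ mapping on a compact convex subset of $\mathbb R^n$, the solution set is weakly sharp if and only if the dual gap function dominates a positive multiple of the distance to that set. Al-Homidan, Ansari and Nguyen [2] extended the criterion to nonsmooth variational inequalities, again on compact sets. Further results in infinite-dimensional spaces can be found in [1, 11, 12, 14, 20, 21].

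In infinite dimensions, compactness excludes even balls. Its role is to identify the derivative of the gap function at a solution, and it has been avoided in two ways. One is to assume that a gap function is differentiable on the solution set [14, 21]. The other is to give up gap functions [1, 20]. For nonsmooth problems, Nguyen, Ansari and Qin [17] took the second route. They replaced the dual gap function by an auxiliary function with prescribed directional derivatives at the solutions, and they proved finite termination of the proximal point method for weakly sharp monotone problems. This leaves a question that we have not seen asked: *for which solution sets does the original criterion remain true when the feasible set is merely bounded?*

We answer it for separable solution sets and for bifunctions that are monotone, upper semicontinuous, pseudomonotone⁺ on the solution set, and sublinear and uniformly Lipschitz in the direction. The criterion holds for all such problems with solution set $S$ exactly when $S$ has a relative interior point. The positive part needs neither separability nor any hypothesis on the derivative of the gap function. It also applies to paramonotone problems, which may be nonsmooth at their solutions. For a finite-dimensional solution set, in particular for a unique solution, the Lipschitz assumption is unnecessary and the constant is preserved.

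Section 2 fixes the notation and collects facts on monotone operators. In Section 3, we prove the criterion for solution sets with relative interior points, show that it can fail for pseudomonotone problems and for unbounded feasible sets, and construct the counterexamples for solution sets without relative interior points. Section 4 combines the two parts and shows that the same condition decides whether the error bound forces finite termination of the proximal point method.

## 2. Formulations and auxiliary results

Throughout, $H$ is a real Hilbert space with closed unit ball $\mathbb B$, and $\rightharpoonup$ denotes weak convergence. Let $C\subseteq H$ be nonempty, closed and convex. We write $P_C$ for the projection onto $C$ and $\sigma_C(v):=\sup_{x\in C}\langle v,x\rangle$ for its support function. The tangent and normal cones at $x\in C$ are $T_C(x)$ and $N_C(x)$. The *relative interior* $\operatorname{ri}C$ is the interior of $C$ in its closed affine hull. It is nonempty if $C$ is finite-dimensional.

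Let $X\subseteq H$ be nonempty, closed and convex, and let $h:X\times H\to\mathbb R$ satisfy $h(x;0)=0$ for all $x\in X$. The *nonsmooth variational inequality problem* (NVIP) asks for $x^*\in X$ with

$$h(x^*;y-x^*)\ge 0,\quad\text{for all } y\in X. \tag{2.1}$$

Its solution set is denoted by $X^*$. The classical variational inequality is the case $h(x;d)=\langle F(x),d\rangle$. The *dual gap function* is

$$\Phi(x):=\sup\{h(y;x-y):y\in X\},\quad x\in X,$$

and the error bound under study is

$$\Phi(x)\ge\alpha\operatorname{dist}(x,X^*),\quad\text{for all } x\in X, \tag{2.2}$$

where $\alpha>0$.

**Definition 2.1.** (see [17]) The bifunction $h$ is called

(a) *monotone* if $h(x;y-x)+h(y;x-y)\le0$ for all $x,y\in X$;

(b) *pseudomonotone⁺* on $C\subseteq X$ if, whenever $x\in C$, $y\in X$ and $h(x;y-x)\ge0$, one has $h(y;x-y)\le0$, and equality implies $h(x;d)=-h(y;-d)$ for all $d\in H$.

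A monotone mapping $F$ is called *monotone⁺* if $\langle F(x)-F(y),x-y\rangle=0$ implies $F(x)=F(y)$. In that case $h(x;d)=\langle F(x),d\rangle$ is monotone and pseudomonotone⁺ on $X$.

**Definition 2.2.** [2] A nonempty, closed and convex solution set $X^*$ is *weakly sharp with modulus* $\alpha>0$ if

$$h(z;d)\ge\alpha\|d\|,\quad\text{for all } z\in X^*\text{ and } d\in T_X(z)\cap N_{X^*}(z).$$

**Remark 2.1.** Weak sharpness with modulus $\alpha$ implies (2.2). Indeed, for $x\in X$ and $z=P_{X^*}(x)$ we have $x-z\in T_X(z)\cap N_{X^*}(z)$, so $\Phi(x)\ge h(z;x-z)\ge\alpha\|x-z\|$. Thus only the converse is at issue.

We use the following assumptions.

- **(A1)** $h$ is upper semicontinuous on $X\times H$, and it is positively homogeneous and subadditive in the second argument.
- **(A2)** $h$ is monotone.
- **(A3)** There is $L>0$ such that $h(x;d)\le L\|d\|$ for all $(x,d)\in X\times H$.

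The next lemma lists standard facts.

**Lemma 2.1.** (see [5]) *Every monotone operator on a Hilbert space has a maximal monotone extension. If $M$ is maximal monotone, then:*

*(a) the values of $M$ and $M^{-1}$ are closed and convex, and $I+\gamma M$ is onto for every $\gamma>0$;*

*(b) $M$ is onto if its domain is bounded;*

*(c) $M+M'$ is maximal monotone if $M'$ is maximal monotone and $\operatorname{dom}M\cap\operatorname{int}\operatorname{dom}M'\ne\emptyset$;*

*(d) if $v_k\in M(y_k)$, $y_k\rightharpoonup y$, $v_k\rightharpoonup v$ and $\langle v_k,y_k\rangle\to\langle v,y\rangle$, then $v\in M(y)$.*

We also need a special case of the extension theorem of Debrunner and Flor [9].

**Lemma 2.2.** *Let $D$ be a closed ball of positive radius centred at the origin of a Hilbert space $V$. Every monotone subset of $V\times D$ containing $(0,0)$ lies in the graph of a monotone operator with domain $V$ and range in $D$.*

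*Proof.* Let $M$ be a maximal monotone extension of the set. By Lemma 2.1 (c) and (b), $M^{-1}+N_D$ is maximal monotone and onto. Its inverse has the required properties. $\square$

Under (A1), each $h(x;\cdot)$ is sublinear and bounded above near $0$, hence continuous. Therefore

$$h(x;d)=\max_{v\in\partial h(x)}\langle v,d\rangle,\quad\text{where}\quad \partial h(x):=\{v\in H:\langle v,\cdot\rangle\le h(x;\cdot)\}.$$

For $x\in X$, put

$$A(x):=\{v\in H:\langle v,y-x\rangle\le h(x;y-x)\text{ for all } y\in X\},$$

and put $A(x):=\emptyset$ for $x\notin X$. Then $X^*=A^{-1}(0)$, and $A(x)=\partial h(x)+N_X(x)$ on $X$ by the subdifferential sum rule. Moreover,

$$\Phi(x)=\sup\{\langle v,x-y\rangle: y\in X,\ v\in A(y)\}. \tag{2.3}$$

For $x\notin X$ the right-hand side is $+\infty$, as one sees by taking $y=P_X(x)$ and adding large multiples of $x-y$ to $v$. We extend $\Phi$ to $H$ by (2.3). It is then the Fitzpatrick function [10] of $A$ evaluated at $(x,0)$; see [6].

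**Lemma 2.3.** *If (A1) and (A2) hold, then $A$ is maximal monotone. In particular, $X^*$ is closed and convex, and it is nonempty if $X$ is bounded.*

*Proof.* Monotonicity follows from (A2). Suppose that $\langle w-v,x-y\rangle\ge0$ whenever $w\in A(x)$. Take $x=P_X(y)$ and $w=w_0+t(y-x)$ with $w_0\in\partial h(x)$. Letting $t\to\infty$ gives $y\in X$.

Now let $x\in X$, $t\in(0,1)$, $y_t=y+t(x-y)$ and $w\in\partial h(y_t)$. Then

$$\langle v,x-y\rangle\le\langle w,x-y\rangle\le h(y_t;x-y).$$

Letting $t\to0$ and using upper semicontinuity, we get $v\in A(y)$. The remaining assertions follow from Lemma 2.1. $\square$

Pseudomonotonicity⁺ will enter only through the following property:

$$z\in X^*,\quad v\in A(y),\quad \langle v,y-z\rangle=0\quad\Longrightarrow\quad v\in A(z). \tag{P}$$

**Lemma 2.4.** *If (A1) holds and $h$ is pseudomonotone⁺ on $X^*$, then (P) holds.*

*Proof.* Let $z,y,v$ be as in (P). Then $0=\langle v,z-y\rangle\le h(y;z-y)\le0$, so $h(z;d)=-h(y;-d)$ for all $d$. The left-hand side is convex in $d$ and the right-hand side is concave. Hence $h(z;\cdot)$ and $h(y;\cdot)$ are the same linear function, and it vanishes at $z-y$. For $x\in X$, we obtain

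$$\langle v,x-z\rangle=\langle v,x-y\rangle\le h(y;x-y)=h(z;x-z).\qquad\square$$

**Remark 2.2.** Property (P) also holds whenever $A$ is paramonotone [13]. An example is $h(x;d)=\langle F(x),d\rangle+f'(x;d)$, where $F$ is continuous and monotone⁺ and $f:H\to\mathbb R$ is convex and continuous. Thus, unlike pseudomonotonicity⁺, (P) allows $h(z;\cdot)$ to be nonlinear at a solution $z$.

Finally, we record two sufficient conditions for weak sharpness. The first is the condition used by Luque [15] to obtain finite termination.

**Lemma 2.5.** *Assume (A1), (A2) and $X^*\neq\emptyset$, and let $\beta>0$. Each of the following assertions implies the next:*

*(a) $\|w\|\ge\beta$ whenever $x\notin X^*$ and $w\in A(x)$;*

*(b) $\beta\mathbb B\cap N_{X^*}(z)\subseteq A(z)$ for all $z\in X^*$;*

*(c) $X^*$ is weakly sharp with modulus $\beta$.*

*Proof.* (a) ⇒ (b). Since $A(z)$ is closed, it suffices to consider $n\in N_{X^*}(z)$ with $\|n\|<\beta$. By Lemma 2.1 (a), we can write $z+n=x+w$ with $w\in A(x)$. Then $\langle w,n-w\rangle=\langle w,x-z\rangle\ge0$, so $\|w\|\le\|n\|<\beta$ and $x\in X^*$. Hence $\langle n,n-w\rangle=\langle n,x-z\rangle\le0$. The two inequalities give $w=n$, and so $x=z$ and $n\in A(z)$.

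(b) ⇒ (c). Let $0\ne d\in T_X(z)\cap N_{X^*}(z)$ and $v=\beta d/\|d\|\in A(z)$. The inequality $\langle v,\cdot\rangle\le h(z;\cdot)$ holds on $X-z$. By homogeneity and continuity it holds on $T_X(z)$, and in particular at $d$. $\square$

## 3. Weak sharpness in terms of the dual gap function

### 3.1. Solution sets with relative interior points

In this subsection, we translate the problem so that $0\in X^*$, and we let $V$ be the closed linear span of $X^*$. We first treat the directions orthogonal to $V$. The set $\mathcal C$ in the next proof is the epigraph of the largest convex representation of $A$, studied in [7, 19].

**Proposition 3.1.** *Assume that $X$ is bounded and that (A1), (A2), (P) and (2.2) hold. Then $\alpha\mathbb B\cap V^\perp\subseteq A(z)$ for every $z\in X^*$, and*

$$\langle v,y\rangle\ge\sigma_{X^*}(v)+\alpha\|P_{V^\perp}y\|,\quad\text{whenever } v\in A(y). \tag{3.1}$$

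*Proof.* Let $\mathcal C\subseteq X\times H\times\mathbb R$ be the closed convex hull of

$$\{(y,v,t): v\in A(y),\ t\ge\langle v,y\rangle\}.$$

Any two elements $(y,v,t)$ and $(y',v',t')$ of $\mathcal C$ satisfy

$$\langle v,y'\rangle+\langle v',y\rangle\le t+t'. \tag{3.2}$$

For elements of the generating set, this follows from the monotonicity of $A$. It extends to $\mathcal C$, one triple at a time, because both sides are continuous and affine in each triple. Consequently,

$$(y,v,t)\in\mathcal C,\quad t\le\langle v,y\rangle\quad\Longrightarrow\quad v\in A(y),\quad t=\langle v,y\rangle. \tag{3.3}$$

Indeed, applying (3.2) to this triple and to $(x,w,\langle w,x\rangle)$ with $w\in A(x)$ gives $\langle v-w,y-x\rangle\ge0$, so $v\in A(y)$ by maximality. Applying it to two copies of the triple gives $\langle v,y\rangle\le t$.

The set

$$\mathcal E:=\{(v,t):(y,v,t)\in\mathcal C\text{ for some } y\}$$

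is convex. It is closed because $X$ is weakly compact and $\mathcal C$ is weakly closed. Let $v\in\alpha\mathbb B\cap V^\perp$. We claim that $(v,0)\in\mathcal E$. Otherwise, there is $(x,s)\in H\times\mathbb R$ such that

$$\sup\{\langle w,x\rangle-st:(w,t)\in\mathcal E\}<\langle v,x\rangle.$$

Here $s\ge0$, since $t$ can be increased freely. Also $s\ne0$, since $A$ is onto by Lemma 2.1 (b). We may therefore take $s=1$. Then (2.3) gives

$$\Phi(x)<\langle v,x\rangle\le\alpha\operatorname{dist}(x,V)\le\alpha\operatorname{dist}(x,X^*).$$

In particular $x\in X$, and (2.2) is contradicted. This proves the claim.

Applying the claim to $v$ and $-v$, we find $(y,v,0)\in\mathcal C$ and $(y',-v,0)\in\mathcal C$. By (3.3), applied to their midpoint, $(y+y')/2\in X^*\subseteq V$. Hence $\langle v,y'\rangle=-\langle v,y\rangle$. On the other hand, (3.2) gives $\langle v,y'\rangle\le\langle v,y\rangle$. Thus $\langle v,y\rangle\ge0$, and (3.3) yields $v\in A(y)$ and $\langle v,y\rangle=0$. For every $z\in X^*$ we now have $\langle v,y-z\rangle=0$, so $v\in A(z)$ by (P).

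To prove (3.1), let $v\in A(y)$ be arbitrary, and let $z\in X^*$ and $w\in\alpha\mathbb B\cap V^\perp$. Since $w\in A(z)$, monotonicity gives $\langle v,y\rangle\ge\langle v,z\rangle+\langle w,y\rangle$. It remains to take the supremum over $z$ and $w$. $\square$

Let us call $z\in X^*$ *regular* if every sequence $(y_k,v_k)$ with

$$y_k\in X,\qquad v_k\in\partial h(y_k),\qquad\langle v_k,y_k-z\rangle\to0 \tag{3.4}$$

has a subsequence along which $\{v_k\}$ is bounded and at least one of $\{P_Vy_k\}$, $\{P_Vv_k\}$ converges strongly. Under the assumptions of Proposition 3.1, it follows from (3.1) and (3.4) that

$$P_{V^\perp}y_k\to0\quad\text{and}\quad\sigma_{X^*}(v_k)-\langle v_k,z\rangle\to0. \tag{3.5}$$

The next proof passes to the limit separately in $V$ and $V^\perp$, as in the demiclosedness principle of Bauschke [4].

**Lemma 3.1.** *Under the assumptions of Proposition 3.1, $\alpha\mathbb B\cap N_{X^*}(z)\subseteq A(z)$ for every regular $z\in X^*$.*

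*Proof.* Let $n\in\alpha\mathbb B\cap N_{X^*}(z)$, $x\in X$ and $d=x-z$. We must show that $\langle n,d\rangle\le h(z;d)$. By (2.2),

$$\Phi(z+d/k)\ge\alpha\operatorname{dist}(z+d/k,X^*)\ge\langle n,d\rangle/k,\quad k=1,2,\dots.$$

Hence there are $y_k\in X$ and $v_k\in\partial h(y_k)$ with $\langle v_k,z+d/k-y_k\rangle\ge\langle n,d\rangle/k-1/k^2$. Since $0\in A(z)$, this gives

$$0\le k\langle v_k,y_k-z\rangle\le\langle v_k-n,d\rangle+1/k. \tag{3.6}$$

Fix $w\in A(x)$. By monotonicity,

$$\langle v_k,d\rangle=\langle v_k,x-y_k\rangle+\langle v_k,y_k-z\rangle\le\|w\|\operatorname{diam}(X)+\langle v_k,y_k-z\rangle.$$

Together with (3.6), this shows that $(k-1)\langle v_k,y_k-z\rangle$ is bounded. Thus (3.4) and (3.5) hold.

By regularity, we may assume that $y_k\rightharpoonup y$, $v_k\rightharpoonup v$, and that one of $\{P_Vy_k\}$, $\{P_Vv_k\}$ converges strongly. By (3.5), $y\in V$ and

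$$\langle v_k,y_k\rangle=\langle P_Vv_k,P_Vy_k\rangle+\langle v_k,P_{V^\perp}y_k\rangle\to\langle v,y\rangle.$$

So $v\in A(y)$ by Lemma 2.1 (d), and $\langle v,y-z\rangle=0$ by (3.4). Property (P) gives $v\in A(z)$. Finally, (3.6) yields $\langle n,d\rangle\le\langle v,d\rangle\le h(z;d)$. $\square$

We can now remove compactness when the solution set is finite-dimensional.

**Theorem 3.1.** *Assume that $X$ is bounded, that (A1), (A2) and (P) hold, and that $X^*$ is finite-dimensional. Then $X^*$ is weakly sharp with modulus $\alpha$ if and only if (2.2) holds.*

*Proof.* Necessity is Remark 2.1. Assume (2.2). By Lemmas 3.1 and 2.5, it suffices to show that every $z\in X^*$ is regular.

Let $(y_k,v_k)$ satisfy (3.4). Since $V$ is finite-dimensional, we may assume that $\{P_Vy_k\}$ converges. By (3.5), $\{y_k\}$ then converges strongly to some $y\in X$. For every $d\in H$,

$$\limsup_{k\to\infty}\langle v_k,d\rangle\le\limsup_{k\to\infty}h(y_k;d)\le h(y;d)<+\infty.$$

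By the uniform boundedness principle, $\{v_k\}$ is bounded. $\square$

If $V$ is infinite-dimensional, then $\{P_Vy_k\}$ may have no convergent subsequence. We obtain convergence of $\{P_Vv_k\}$ instead, at a dense set of relative boundary points of $X^*$.

**Theorem 3.2.** *Assume that $X$ is bounded, that (A1)–(A3) and (P) hold, and that $\operatorname{ri}X^*\ne\emptyset$. Then $X^*$ is weakly sharp if and only if (2.2) holds for some $\alpha>0$. More precisely, let $c\in X^*$ and $0<r\le R$ satisfy*

$$(c+r\mathbb B)\cap\operatorname{cl}\operatorname{aff}X^*\subseteq X^*\subseteq c+R\mathbb B.$$

*Then (2.2) implies that $X^*$ is weakly sharp with modulus $\alpha r/R$.*

*Proof.* By Remark 2.1, only the last assertion needs proof. We may take $c=0$. Let $p:V\to\mathbb R$ be the Minkowski gauge of $X^*$. It is sublinear, and $\|\xi\|/R\le p(\xi)\le\|\xi\|/r$ for $\xi\in V$.

A continuous convex function on a Hilbert space is Fréchet differentiable on a dense set [3]. By homogeneity, the set

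$$Z:=\{z\in V: p(z)=1,\ p\text{ is Fréchet differentiable at } z\}$$

is dense in $\{z\in V:p(z)=1\}$. For $z\in Z$, the gradient $g=\nabla p(z)\in V$ satisfies $\langle g,z\rangle=1$ and $\langle g,\cdot\rangle\le p$. Hence $\|g\|\le1/r$, and the unit vector $\nu(z):=g/\|g\|$ satisfies

$$\nu(z)\in V\cap N_{X^*}(z),\qquad\langle\nu(z),z\rangle\ge r. \tag{3.7}$$

We show that each $z\in Z$ is regular, using the classical argument of Šmulyan. Let $(y_k,v_k)$ satisfy (3.4). By (A3), $\|v_k\|\le L$. Put $s_k=\sigma_{X^*}(v_k)\in[0,LR]$ and $\varepsilon_k=s_k-\langle v_k,z\rangle$. Then $\varepsilon_k\to0$ by (3.5). There is a function $\omega$, with $\omega(t)\to0$ as $t\to0^+$, such that for all $e\in\mathbb B\cap V$ and $t>0$,

$$\langle v_k,z+te\rangle\le s_k\,p(z+te)\le s_k\big(1+t\langle g,e\rangle+t\omega(t)\big).$$

Taking the supremum over $e$, we get

$$\|P_Vv_k-s_kg\|\le\varepsilon_k/t+s_k\omega(t).$$

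Letting first $k\to\infty$ and then $t\to0^+$ shows that $P_Vv_k-s_kg\to0$. Since $\{s_k\}$ is bounded, $z$ is regular. By Lemma 3.1,

$$\alpha\mathbb B\cap N_{X^*}(z)\subseteq A(z),\quad\text{for all } z\in Z. \tag{3.8}$$

Now let $x\notin X^*$ and $w\in A(x)$, and put $q=P_{V^\perp}x$. By Lemma 2.5, it suffices to prove that $\|w\|\ge\alpha r/R$.

If $P_Vx\in X^*$, then $q\ne0$, and (3.1) gives $\langle w,q\rangle\ge\alpha\|q\|$. Thus $\|w\|\ge\alpha$.

Otherwise, $\lambda:=p(P_Vx)>1$. Put $z=P_Vx/\lambda$ and choose $z_j\in Z$ with $z_j\to z$. Define

$$m:=\sqrt{(\lambda-1)^2r^2+\|q\|^2},\qquad n_j:=\frac{\alpha}{m}\big((\lambda-1)r\,\nu(z_j)+q\big).$$

Then $\|n_j\|=\alpha$ and $n_j\in N_{X^*}(z_j)$, so $n_j\in A(z_j)$ by (3.8). Since $x-z_j=(\lambda-1)z_j+q+\lambda(z-z_j)$, monotonicity and (3.7) give

$$\langle w,x-z_j\rangle\ge\langle n_j,x-z_j\rangle\ge\alpha m-\alpha\lambda\|z-z_j\|.$$

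In the limit, $\|w\|\,\|x-z\|\ge\alpha m$. Moreover,

$$\|x-z\|^2=(\lambda-1)^2\|z\|^2+\|q\|^2\le(R/r)^2m^2.$$

Therefore $\|w\|\ge\alpha r/R$. $\square$

The following examples show that (P), monotonicity and the boundedness of $X$ are all needed in Theorem 3.1. In each of them, $h(x;d)=\langle F(x),d\rangle$ with $F$ continuous, $X^*=\{0\}$ and $F(0)=0$. Thus $X^*$ is not weakly sharp.

**Example 3.1.** Let $X$ be the unit disc in $\mathbb R^2$ and $F(x_1,x_2)=(-x_2,x_1)$. This familiar mapping is monotone, and $\Phi(x)=\|x\|$ on $X$. Here (P) fails.

**Example 3.2.** Let $X$ be the unit ball of $\ell_2$, with standard basis $\{e_k\}$. Define a linear operator by $Te_k=k^{-2}e_k$, and put

$$F(y)=\|y\|\,\frac{Ty}{\|Ty\|}\quad(y\ne0),\qquad F(0)=0.$$

If $x\ne y$ and $\langle F(x),y-x\rangle\ge0$, then $\langle Ty,y-x\rangle>\langle Tx,y-x\rangle\ge0$, so $\langle F(y),y-x\rangle>0$. Hence $h$ is pseudomonotone⁺ on $X$.

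Let $a$ be a finitely supported unit vector, and let $y_k$ be the normalization of $e_k+k^{-1}T^{-1}a$. Then $y_k\rightharpoonup0$, while $F(y_k)$ is the normalization of $a+k^{-1}e_k$ and tends strongly to $a$. Thus $\Phi(x)\ge\langle a,x\rangle$, and so $\Phi(x)\ge\|x\|$ on $X$. Here (A2) fails.

**Example 3.3.** Let $X=H=L^2(0,1)$, let $\{t_n\}$ be dense in $[0,1]$, and let $\chi_n$ be the characteristic function of $[0,t_n]$. Put $(Wy)(s)=\int_0^sy$ and

$$F(y)=Wy+\sum_{n\ge1}2^{-n}\langle y,\chi_n\rangle\chi_n.$$

This bounded linear operator is strictly monotone, because

$$\langle F(y),y\rangle=\tfrac12(Wy)(1)^2+\sum_{n\ge1}2^{-n}(Wy)(t_n)^2.$$

Let $\psi\in C^1[0,1]$. Multiplying $\psi$ by cut-off functions, we obtain uniformly bounded $\psi_k\in C^1[0,1]$ that vanish at $0,1,t_1,\dots,t_k$ and tend to $\psi$ in $L^2$. For $y_k=\psi_k'$ we have $F(y_k)\to\psi$ and $\langle F(y_k),y_k\rangle\to0$. Hence $\Phi(x)\ge\langle\psi,x\rangle$ for every such $\psi$, and $\Phi(x)=+\infty$ for all $x\ne0$. Here $X$ is unbounded.

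### 3.2. Solution sets without relative interior points

We now show that, among separable sets, the condition $\operatorname{ri}X^*\ne\emptyset$ in Theorem 3.2 cannot be weakened. Let $S\subseteq H$ be nonempty, separable, bounded, closed and convex, with $\operatorname{ri}S=\emptyset$.

Choose a dense sequence $\{z_i\}_{i\ge1}$ in $S$, and translate $S$ so that the point $\sum_i2^{-i}z_i\in S$ is the origin. The closed linear span $V$ of $S$ is separable and infinite-dimensional. The whole construction takes place in $V$. We write $\mathbb B_V=\mathbb B\cap V$ and $\sigma=\sigma_S$, and we fix $R>0$ with $S\subseteq R\mathbb B_V$.

If $p\in V$ and $\sigma(p)\le0$, then the numbers $\langle p,z_i\rangle$ are nonpositive and have weighted sum zero. They all vanish, so $p=0$. Thus

$$\sigma(p)>0,\quad\text{for all } p\in V\setminus\{0\}. \tag{3.9}$$

Since $S$ contains no ball of $V$, there are unit vectors $u_j\in V$ with $\sigma(u_j)\to0$. By (3.9) and the weak lower semicontinuity of $\sigma$, we have $u_j\rightharpoonup0$. Passing to a subsequence, we may assume that $\langle u_i,u_j\rangle\le1/4$ for $i\ne j$.

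Choose unit vectors $a_j\in V$ such that every unit vector of $V$ is the limit of a subsequence of $\{a_j\}$. Put $v_j:=a_j+4u_j$. Then

$$\|v_j\|\le5,\qquad\langle v_j,u_j\rangle\ge3,\qquad\langle v_i,u_j\rangle\le2\quad(i\ne j).$$

In particular, the $v_j$ are nonzero and distinct. The vectors

$$c_j:=\frac{\sigma(v_j)}{\langle v_j,u_j\rangle}\,u_j$$

satisfy

$$\|c_j\|\le2R,\qquad c_j\rightharpoonup0,\qquad\langle v_i,c_j\rangle\le\langle v_j,c_j\rangle=\sigma(v_j)\quad\text{for all } i,j. \tag{3.10}$$

It follows that $(\{0\}\times S)\cup\{(v_j,c_j):j\ge1\}$ is a monotone set. The pairs $(v_j,c_j)$ will produce the error bound. However, $\langle v_j,c_j-z\rangle=0$ for some $z\in S$, which conflicts with the strict monotonicity that we need. We therefore interpolate these pairs only asymptotically.

**Lemma 3.2.** *There is a monotone mapping $G:V\to2R\mathbb B_V$ such that*

*(a) $\langle G(v),v\rangle\ge\sigma(v)$ for all $v\in V$;*

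*(b) $\|G(v_j)-c_j\|\to0$;*

*(c) every $p\in V\setminus\{0\}$ has a neighbourhood on which $G$ is strongly monotone.*

*Proof.* Fix $p\ne0$. Put $s=\sigma(p)>0$, and choose $z_p\in S$ with $\langle p,z_p\rangle=s$. Let

$$\delta=\min\Big\{\frac{s}{25},\frac{R}{2\|p\|}\Big\},\qquad\rho=\min\Big\{\frac{\|p\|}2,\frac{\delta\|p\|^2}{8R},\frac{s}{12R}\Big\}.$$

On $U_p:=\{v\in V:\|v-p\|<\rho\}$, define $g(v)=z_p+\delta v$. This mapping is strongly monotone, and $\|g(v)\|\le2R$. Since $c_j\rightharpoonup0$, there is $m_p$ such that $\langle p,c_j\rangle\le s/4$ for $j\ge m_p$.

For $v\in U_p$ and $z\in S$,

$$\langle v,g(v)-z\rangle=\langle p,z_p-z\rangle+\langle v-p,z_p-z\rangle+\delta\|v\|^2\ge-2R\rho+\frac{\delta\|p\|^2}4\ge0.$$

For $v\in U_p$ and $j\ge m_p$,

$$\langle v-v_j,g(v)-c_j\rangle=\langle v,z_p-c_j\rangle+\delta\langle v-v_j,v\rangle+\langle v_j,c_j-z_p\rangle.$$

The first term on the right is at least $s-s/4-3R\rho\ge s/2$. The second is at least $-\delta\|v_j\|^2/4\ge-s/4$. The third is nonnegative by (3.10). So the sum is positive, and in particular $v_j\notin U_p$ for $j\ge m_p$.

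We have shown that

$$(\{0\}\times S)\cup\{(v_j,c_j):j\ge m_p\}\cup\{(v,g(v)):v\in U_p\}$$

is a monotone subset of $V\times2R\mathbb B_V$. Extend it by Lemma 2.2. The extension has a selection $G_p:V\to2R\mathbb B_V$ with $G_p=g$ on $U_p$ and $G_p(v_j)=c_j$ for $j\ge m_p$. This selection is monotone. It satisfies (a), because its graph is monotonically related to $\{0\}\times S$.

Since $V$ is separable, countably many of the sets $U_p$, say $U_{p_1},U_{p_2},\dots$, cover $V\setminus\{0\}$. Put

$$G:=\sum_{n\ge1}2^{-n}G_{p_n}.$$

Then $G$ is monotone, takes values in $2R\mathbb B_V$, and satisfies (a) and (c). Finally,

$$\|G(v_j)-c_j\|\le4R\sum_{n:\,m_{p_n}>j}2^{-n}\to0\quad\text{as } j\to\infty.\qquad\square$$

**Theorem 3.3.** *Let $S\subseteq H$ be nonempty, separable, bounded, closed and convex, with $\operatorname{ri}S=\emptyset$. There exist a bounded, closed and convex set $X\supsetneq S$ and a bounded monotone⁺ mapping $F:X\to H$ such that, for $h(x;d)=\langle F(x),d\rangle$:*

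*(a) $h$ is continuous on $X\times H$;*

*(b) $X^*=S$, and (2.2) holds with $\alpha=1$;*

*(c) $F$ vanishes on $S$, and $X^*$ is not weakly sharp.*

*If $S$ is compact, then $F$ is also norm-to-norm continuous.*

*Proof.* We keep the notation introduced above. By Lemma 3.2 (a), the union of the graph of $G$ and $\{0\}\times S$ is monotone. Let $\widehat G$ be a maximal monotone extension of it in $V$.

Given an orthonormal basis $\{e_i\}$ of $V$, define a linear isometry $K$ by $Ke_{2i-1}=e_{2i}$ and $Ke_{2i}=-e_{2i-1}$. Then $\langle Kv,v\rangle=0$ for all $v\in V$. Put

$$M:=\widehat G+N_{5\mathbb B_V},\qquad F:=(K+M)^{-1}.$$

By Lemma 2.1, $K+M$ is maximal monotone and onto $V$. Hence $F$ is maximal monotone, with domain $V$ and range in $5\mathbb B_V$.

*Step 1: $F$ is single-valued and monotone⁺.* Let $p\ne0$. By Lemma 3.2 (c), there are $\mu,\rho>0$ such that $G$ is strongly monotone with constant $3\mu$ on $p+\rho\mathbb B_V$. Let $v\ne p$, $b\in\widehat G(p)$ and $b'\in\widehat G(v)$. Put

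$$e=\frac{v-p}{\|v-p\|},\qquad t=\min\{\|v-p\|,\rho\}.$$

The points $p$, $p+te/3$, $p+2te/3$, $v$ are distinct and lie on a line in this order. The monotonicity of $\widehat G$ therefore gives

$$\langle b'-b,e\rangle\ge\langle G(p+2te/3)-G(p+te/3),e\rangle\ge\mu t.$$

Since $K+N_{5\mathbb B_V}$ is monotone, it follows that

$$\langle v-p,x-y\rangle\ge\mu\|v-p\|\min\{\|v-p\|,\rho\},\quad\text{whenever } v\in F(x),\ p\in F(y). \tag{3.11}$$

Of two distinct vectors, at least one is nonzero and can serve as $p$. Thus (3.11) shows that $F$ is single-valued and monotone⁺. It also gives $\|x-y\|\ge\mu\min\{\|F(x)-p\|,\rho\}$ when $F(y)=p\neq0$. So $F$ is norm-to-norm continuous wherever it does not vanish.

Since $F$ is bounded, Lemma 2.1 (d) shows that $x_k\to x$ implies $F(x_k)\rightharpoonup F(x)$ at every $x\in V$. We restrict $F$ to

$$X:=(2R+5)\mathbb B_V,$$

and (a) follows.

*Step 2: the error bound.* The points $y_j:=Kv_j+G(v_j)$ lie in $X$ and satisfy $F(y_j)=v_j$. By Lemma 3.2 (b) and (3.10),

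$$\langle v_j,y_j\rangle=\langle v_j,G(v_j)\rangle=\sigma(v_j)+o(1)\le\sigma(a_j)+4\sigma(u_j)+o(1).$$

Let $a\in V$ be a unit vector. Along a subsequence with $a_j\to a$, we have

$$v_j\rightharpoonup a,\qquad G(v_j)\rightharpoonup0,\qquad\limsup\langle v_j,G(v_j)\rangle\le\sigma(a). \tag{3.12}$$

For $x\in X$, the inequalities $\Phi(x)\ge\langle v_j,x-y_j\rangle$ therefore imply

$$\Phi(x)\ge\langle a,x\rangle-\sigma(a).$$

If $x\notin S$, take for $a$ the normalization of $x-P_S(x)$. Since also $\Phi\ge0$, we get $\Phi(x)\ge\operatorname{dist}(x,S)$ on $X$.

As $S\subseteq M(0)$, the mapping $F$ vanishes on $S$, and so $S\subseteq X^*$. Conversely, $\Phi=0$ on $X^*$ by monotonicity, and so $X^*\subseteq S$. This proves (b).

For $x\in X\setminus S$ and $z=P_S(x)$, the nonzero vector $x-z$ belongs to $T_X(z)\cap N_S(z)$, while $h(z;x-z)=0$. This proves (c).

*Step 3: continuity when $S$ is compact.* The zeros of $F$ in $X$ are the points of $S$. By Step 1, it suffices to consider $x_k\to z\in S$. Put $w_k=F(x_k)$ and $b_k=x_k-Kw_k\in M(w_k)$. Then $w_k\rightharpoonup0$, and

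$$\langle w_k,b_k\rangle=\langle w_k,x_k\rangle\to0.$$

Since $G(v_j)\in M(v_j)$, the monotonicity of $M$ gives

$$\langle v_j,b_k\rangle+\langle w_k,G(v_j)\rangle\le\langle w_k,b_k\rangle+\langle v_j,G(v_j)\rangle.$$

Fix $k$ and pass to the limit in $j$ using (3.12). We obtain

$$\langle a,b_k\rangle-\sigma(a)\le\langle w_k,b_k\rangle,\quad\text{for every unit vector } a\in V.$$

Hence $\operatorname{dist}(b_k,S)\to0$. Since $S$ is compact, the sequence $Kw_k=x_k-b_k$ is relatively compact. It converges weakly to $0$, so $\|w_k\|=\|Kw_k\|\to0$. $\square$

**Remark 3.1.** Take for $S$ the Hilbert cube $\{x\in\ell_2:|x_k|\le1/k\text{ for all }k\}$. Then Theorem 3.3 shows that the criterion of Marcotte and Zhu [16] fails for a bounded, continuous, monotone⁺ mapping on a ball of $\ell_2$, although the solution set is compact.

**Remark 3.2.** In Theorem 3.3, the function $f(x)=\sup_{y\in X}h(y;x-y)$ is convex and Lipschitz on $H$, vanishes on $X^*$ and gives an error bound on $X$. Hence the requirement $f'(x^*;d)=h(x^*;d)$ in [17, Theorem 3.1 (c)] cannot be dropped, even for monotone problems.

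## 4. Finite termination of the proximal point method under the error bound

Given $x_1\in H$ and positive numbers $\gamma_n$, the exact proximal point method defines $x_{n+1}\in X$ by

$$h(x_{n+1};y-x_{n+1})+\frac1{\gamma_n}\langle y-x_{n+1},x_{n+1}-x_n\rangle\ge0,\quad\text{for all } y\in X. \tag{4.1}$$

This means that $x_n\in x_{n+1}+\gamma_nA(x_{n+1})$. By Lemmas 2.1 and 2.3, the method is well defined under (A1) and (A2). We say that it *terminates* if $x_n\in X^*$ for all large $n$.

**Lemma 4.1.** [17, Theorem 4.2] *Let $h$ be monotone, let (4.1) be well defined, and let $X^*$ be nonempty, closed, convex and weakly sharp. If $\inf_n\gamma_n>0$, then (4.1) terminates.*

For a set $S\subseteq H$, let $\mathcal P(S)$ be the class of problems (2.1) such that $X$ is bounded, (A1)–(A3) hold, $X^*=S$, $h$ is pseudomonotone⁺ on $X^*$, and (2.2) holds for some $\alpha>0$. The following theorem answers the question raised in the introduction.

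**Theorem 4.1.** *Let $S\subseteq H$ be nonempty, separable, bounded, closed and convex. The following statements are equivalent:*

*(a) $\operatorname{ri}S\ne\emptyset$.*

*(b) Every problem in $\mathcal P(S)$ has a weakly sharp solution set.*

*(c) For every problem in $\mathcal P(S)$, method (4.1) terminates for all $x_1\in H$ and all $\{\gamma_n\}$ with $\inf_n\gamma_n>0$.*

*If these statements fail, then $\mathcal P(S)$ contains a problem with $X\ne S$ for which no iterate of (4.1) is a solution, whatever $x_1\in X\setminus S$ and $\gamma_n>0$ are chosen.*

*Proof.* (a) ⇒ (b) follows from Lemma 2.4 and Theorem 3.2, and (b) ⇒ (c) follows from Lemma 4.1.

Suppose that $\operatorname{ri}S=\emptyset$. The problem given by Theorem 3.3 belongs to $\mathcal P(S)$. Let $x_n\in X$, and suppose that $x_{n+1}\in S$. Then $h(x_{n+1};\cdot)=0$, and (4.1) with $y=x_n$ gives $x_n=x_{n+1}\in S$. By induction, a sequence starting in $X\setminus S$ never enters $S$. This proves (c) ⇒ (a) and the last assertion. $\square$

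**Remark 4.1.** Three points are not settled here. We do not know whether Theorem 3.3 extends to nonseparable sets, whether its mapping $F$ can be taken Lipschitz for some $S$, or whether the factor $r/R$ in Theorem 3.2 is optimal.
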